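# The Critical Drift for Finite-Time Feasibility under Time-Varying Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— A running optimisation method must commit to each decision before it sees the current constraints. This paper determines, up to absolute constants, how fast the constraints may move if the decisions are eventually to be feasible. For convex bodies in $\mathbb{R}^n$ with inradius at least $r$, accessed through one projection per step, the critical Hausdorff drift is of order $r/n^{3/2}$, however elongated the bodies are. Below it, a deterministic method is feasible at every step after a transient. Above it, every method can be made infeasible infinitely often, even one that randomises and solves an arbitrary optimisation problem over the feasible set at each step. The threshold is found for every projection budget. Matching bounds are also derived for the sub-optimality that feasibility costs, together with bounds on the frequency of violations above the threshold.**

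## I. Introduction

When costs and constraints change faster than they can be optimised, it is natural to spend only a few iterations on each problem in the sequence. The decision produced by such a *running* method is applied after the constraints have changed again. A projected gradient iterate, for example, lies in the previous feasible set, but need not lie in the current one. Selvaratnam, Shames, Manton and Zamani [17] proved that the iterates become feasible in finite time, provided that the minimiser moves slowly and no feasible point near it is ever removed. This proviso excludes the case of greatest concern, in which an active constraint tightens. If an active bound oscillates, however slightly, projected gradient descent can violate it at every second step. We ask when finite-time feasibility can be guaranteed from a bound on the motion of the constraints alone, and at what cost.

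Earlier work on running methods concentrates on the tracking error. Bounds for gradient and operator methods appear in [16], [19], and lower bounds in [14]. Acceleration on a fixed feasible set is studied in [11]. For moving constraints, [20] bounds the speed of the minimiser under a uniform linear independence condition. None of these results places a decision inside a set that has yet to be revealed.

Feasibility has received more attention in online convex optimisation. The iterates of [12] approach the feasible set asymptotically. Closest to our aim is [10], which achieves zero violation when an explicit constraint function changes slowly, by tightening that function. Tightening needs more than the projections used in [17]. For instance, projecting onto the convex hull of given points is a quadratic program, whereas deciding whether that hull contains a given ball is co-NP-complete [7].

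Our question is also related to the oracle complexity of a fixed convex body. Following [2], Brieden et al. [4] showed that polynomially many oracle calls determine the inradius within a factor of order $\sqrt{n/\log n}$, and no better. When the body moves, each answer loses value with age, so the precise number of calls becomes decisive.

Suppose that each set contains a ball of radius $r$, lies in a ball of radius $D$, and moves by at most $h$ per step. With one projection per step, our results are as follows.

- Finite-time feasibility can be guaranteed if $h\le cr/n^{3/2}$, and cannot if $h\ge Cr/n^{3/2}$ (Theorems 3.3 and 5.2). The constants do not depend on $D$.
- If cost gradients are bounded by $M$, feasibility forces a steady-state sub-optimality of order $MDh/\rho$. Here $\rho$ is explicit, and equals $r/\sqrt n$ up to a logarithmic factor. This order is attained, up to dimension-free tracking terms, without any assumption on the minimisers (Theorems 4.2 and 5.3).
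- For well-rounded sets above the threshold, the best violation frequency decays exponentially in $r/(h\sqrt n)$ (Theorem 6.1).

Section II formulates the problem. Sections III and IV construct the method, Section V proves the lower bounds, and Section VI treats violation frequencies.

## II. Problem Formulation

Let $n\ge2$. Write $B(x,s)$ for the closed Euclidean ball, $B:=B(0,1)$, $P_X$ for the projection onto $X$, and $H_X(u):=\max_{x\in X}\langle u,x\rangle$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripted constants are fixed. We consider the problems

$$\min_{x\in X_k}f_k(x),\qquad k=0,1,2,\dots \tag{1}$$

Assumption 1 (Convex bodies): Every $X_k$ is a closed convex subset of $DB$ and contains a ball of radius $r>0$, whose centre is unknown and may depend on $k$.

Assumption 2 (Bounded drift): The Hausdorff distance between $X_k$ and $X_{k+1}$ is at most $h$, where $h>0$.

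Assumption 3 (Costs): Every $f_k$ is $\sigma$-strongly convex with $L$-Lipschitz gradient. On $DB$, we have $\|\nabla f_k\|\le M$ and $\|\nabla f_{k+1}-\nabla f_k\|\le\delta$.

Assumption 3 is needed only for statements about cost. Let $\kappa:=L/\sigma$ and let $x_k^\star$ solve (1). As in [17], define the tracking error $e_k:=\|x_k-x_k^\star\|$ and the sub-optimality $\phi_k:=f_k(x_k)-f_k(x_k^\star)$.

A *method* knows the constants above and remembers the past. At time $k$ it first commits to $x_k$. It may then compute $q\ge1$ projections onto $X_k$ and one gradient of $f_k$, at adaptively chosen points. Other computation is not counted.

Our lower bounds hold for *strong methods*. These may randomise and are given all costs in advance. In each of its $q$ calls, a strong method names any continuous function and receives its lexicographically first minimiser over $X_k$. This covers projection in any metric, linear optimisation, and the exact solution of (1).

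The results are expressed in terms of

$$h_c:=r\sqrt{\min\Big\{1,\frac{\log(1+q^2/n^2)}{n}\Big\}},\qquad \Gamma:=\frac{qr}{hn^{3/2}},\qquad \rho:=r\sqrt{\min\Big\{1,\frac{\log(2+\Gamma)}{n}\Big\}}. \tag{2}$$

For $q\le n$, the *critical drift* $h_c$ is of order $qr/n^{3/2}$. We often use the following rule for closed convex $X$ and $0\le t\le s$, which follows by comparing support functions:

$$B(x,s)\subset X+tB\ \Longrightarrow\ B(x,s-t)\subset X. \tag{3}$$

## III. Finite-Time Feasibility

A point can be certified to lie at depth of order $r/\sqrt n$ by testing $O(n)$ points around it. To tolerate a drift of order $r/n^{3/2}$, this certificate must be renewed every $O(n)$ projections, even when tests fail. We first build a certificate with $O(n\log n)$ projections. By the time it is complete it may be invalid, but only in a few directions. We then repair those directions with $O(n)$ projections.

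A *session* is a run of projections at times in an interval $[k,k+T]$ with $Th\le r/8$. Its *envelope* is $Y:=X_k+ThB$, and we put $K:=Y-Y$. Every set $X$ used in the session satisfies

$$X\subset Y\subset X+\tfrac r4B. \tag{4}$$

A *width query* in direction $u\neq0$ projects the two points $\pm(D^2/r)u/\|u\|$, obtaining $p^\pm\in Y$, and returns $w:=p^+-p^-\in K$. If $\|u\|=1$ and $x$ lies in the set that produced $p^+$, the projection inequality gives

$$(D^2/r)\langle u,x-p^+\rangle\le\langle p^+,x-p^+\rangle\le D^2/4.$$

The same argument applies to $p^-$. By (4),

$$H_Y(\pm u)\le\pm\langle u,p^\pm\rangle+r/2\qquad(\|u\|=1). \tag{5}$$

Since $H_K(u)\ge2r\|u\|$, it follows for every $u\ne0$ that

$$\langle u,w\rangle\ge\tfrac12H_K(u)\ge r\|u\|. \tag{6}$$

Both procedures below begin with the greedy *opening* of Betke and Henk [3]. It makes $n$ width queries in unit directions $u_i$, each orthogonal to the earlier answers $w_1,\dots,w_{i-1}$. Let $U,W$ have columns $u_i,w_i$. Then $U^\top W$ is triangular, so

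$$|\det U|\,|\det W|=\prod_{i=1}^n\langle u_i,w_i\rangle>0. \tag{7}$$

### A. Placing test points

We allow each small group of test points to have its own centre. The centres will later be averaged, so a failed test invalidates only one group.

Lemma 3.1 (Placement): Let $G_1,\dots,G_J\subset\frac r4B$ have at most $2b$ elements each. Within a session, $2n+2b(J+3n\log4n)$ projections suffice to find $y_1,\dots,y_J$ such that every point $y_j+v$, $v\in G_j$, belongs to one of the sets used in the session.

Proof: We use centroid cuts [13]. After the opening, let

$$\Omega:=\{x\mid \langle u_i,p_i^-\rangle-r/2\le\langle u_i,x\rangle\le\langle u_i,p_i^+\rangle+r/2\ \text{ for all } i\}.$$

By (5)–(7), $Y\subset\Omega$ and $\operatorname{vol}\Omega\le2^n|\det W|$. The envelope contains the parallelepiped $\frac1n\sum_i[p_i^-,p_i^+]$, whose volume is $n^{-n}|\det W|$. Choose $o$ with $B(o,r)\subset Y$ and put $Y_0:=\frac12(o+Y)$. Then

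$$Y_0\subset\Omega,\qquad \operatorname{vol}\Omega\le(4n)^n\operatorname{vol}Y_0.$$

By (3) and (4), $B(x,r/4)\subset X$ for every $x\in Y_0$ and every set $X$ of the session.

Treat the groups in turn. Let $y$ be the centroid of $\Omega$, and project $y+v$ for each $v\in G_j$. If no point moves, set $y_j:=y$. Otherwise, a projection supplies a unit vector $\nu$ with

$$H_X(\nu)<\langle\nu,y+v\rangle\le\langle\nu,y\rangle+r/4.$$

Hence $Y_0\subset\{x\mid\langle\nu,x-y\rangle\le0\}$. Intersect $\Omega$ with this half-space and retry the group.

By Grünbaum's inequality (see the Appendix), each failure multiplies $\operatorname{vol}\Omega$ by at most $1-1/e$. Since $Y_0\subset\Omega$ throughout, there are at most $3n\log4n$ failures. ∎

### B. Chords in prescribed directions

The logarithm in Lemma 3.1 arises because each cut removes only a constant fraction of the volume. We now work with the polar body $K^\circ$, where accepting shorter chords lets each cut gain a power of $n$.

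Lemma 3.2 (Chords): Let $d:=\lceil n^{1/8}\rceil$, and let $\xi_1,\dots,\xi_d$ be unit vectors. Within a session, $80n$ projections suffice to find $m_1,\dots,m_d$ such that

$$m_l\pm\frac{r}{12d^2}\,\xi_l\in Y,\qquad l=1,\dots,d.$$

Proof: Note that $2\le d\le n$. Maintain the symmetric polytope

$$\mathcal P:=\{u\mid |\langle u,w\rangle|\le1\text{ for every answer }w\text{ so far}\}\supset K^\circ.$$

After the opening, $\operatorname{vol}\mathcal P=2^n/|\det W|$. By (6), $K^\circ$ contains the points $\pm u_i/(2\langle u_i,w_i\rangle)$. By (7), their convex hull has volume $1/(n!\,|\det W|)$. Thus $\operatorname{vol}\mathcal P$ can fall by a factor of at most $(2n)^n$ in total.

Treat the directions in turn. For $\xi=\xi_l$, let $S(s):=\{u\in\mathcal P\mid\langle\xi,u\rangle=s\}$, with $(n-1)$-dimensional volume $|S(s)|$. Put $t:=(2d+1)/r$. While $H_{\mathcal P}(\xi)>2dt$, make a width query in the direction of the centroid $u$ of $S(t)$. Since $\|u\|\ge t$, (6) gives $\langle u,w\rangle\ge2d+1$. By Lemma A.2, the query multiplies $|S(t)|$ by at most $1/d$.

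Suppose that $N\ge1$ queries have been made for $\xi$. Use one prime for the state before the first query, and two for the state before the $N$th. Since $H_{\mathcal P''}(\xi)>2dt$, convexity shows that $S''(t)$ contains a translate of $(1-\frac1{2d})S''(0)$. The central section of a symmetric convex body is the largest of its parallel sections, so

$$|S''(0)|\le e^{n/d}|S''(t)|\le e^{n/d}d^{1-N}|S'(t)|\le e^{n/d}d^{1-N}|S'(0)|.$$

The same fact, together with an inscribed double cone, gives

$$\tfrac2nH_{\mathcal P}(\xi)|S(0)|\le\operatorname{vol}\mathcal P\le2H_{\mathcal P}(\xi)|S(0)|.$$

Therefore $\operatorname{vol}\mathcal P''\le ne^{n/d}d^{1-N}\operatorname{vol}\mathcal P'$. In particular, each loop terminates. Multiplying this inequality over the directions bounds the total number of queries in the loops by

$$d+\frac{n\log2n+d\log n+n}{\log d}\le37n,$$

where we used $\log d\ge\frac18\log n$. With the opening, fewer than $80n$ projections are made.

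When the loop for $\xi$ ends, $\xi/(2dt)\in\mathcal P^\circ=\operatorname{conv}\{\pm w\}$. Each $\pm w$ is a difference of two known points of $Y$. Taking the corresponding convex combinations gives two known points of $Y$ that differ by $\xi/(2dt)$. Since $1/(2dt)\ge r/(6d^2)$, their midpoint serves as $m_l$. ∎

### C. Feasibility below the critical drift

Theorem 3.3 (Finite-time feasibility): There are absolute constants $c_0,c_1>0$ with the following property. If $h\le c_0h_c$, there exist a deterministic method and a time $k_0$ such that, for every sequence satisfying Assumptions 1 and 2,

$$\forall k\ge k_0,\quad B(x_k,c_1\rho)\subset X_k.$$

Proof: *Parameters.* Let $h\le\epsilon h_c$, where $\epsilon\le1$ will be a small absolute constant. No other constant below depends on $\epsilon$. Put $\chi:=q/n$, so that $\Gamma=\chi r/(h\sqrt n)$. The inequalities $\log(1+\chi^2)\le\chi^2$ and $\log(1+\chi^2)\le\chi$ give $\Gamma\ge1/\epsilon$ and $\Gamma\ge\sqrt\chi$, respectively. The latter implies $h_c\le2\rho$. Hence

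$$\Gamma\ge1/\epsilon,\qquad h\le2\epsilon\rho,\qquad r/\sqrt n\le\rho\le r. \tag{8}$$

Let $b:=\lfloor\min\{\sqrt\Gamma,e^n\}\rfloor$ and $J:=200n$. Scaling the sets of Lemma A.1 by $r/4$ gives $G_j\subset\frac r4B$, and an absolute constant $c_1$, such that

$$\frac1J\sum_{j=1}^J\max_{v\in G_j}\langle u,v\rangle\ge8c_1\rho\qquad(\|u\|=1). \tag{9}$$

*Schedule.* At even times, run Lemma 3.1 repeatedly. At odd times, once a placement is available, repeatedly run the *repair* described below, which uses at most $2bJ+80n$ projections. Pad placements and repairs to fixed durations

$$T_1\le2+Cnb(\log n)/q,\qquad T_2\le2+Cnb/q.$$

Since $nh/q=r/(\Gamma\sqrt n)$ and $b/\Gamma\le\sqrt\epsilon$,

$$(2T_1+T_2)h\le6h+\eta,\qquad \eta:=\frac{Cbr\log n}{\Gamma\sqrt n},\qquad T_2h\le C\sqrt\epsilon\,\rho. \tag{10}$$

For small $\epsilon$ we have $6h+\eta\le r/8$, so both kinds of run are sessions.

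*Repair.* Let $Y$ be the envelope of the repair. Take the most recent completed placement, and project each of its points $y_j+v$ again, obtaining $y_j+v+\Delta_{jv}\in Y$. Each point was feasible at most $2T_1+T_2$ steps earlier, so $\|\Delta_{jv}\|\le6h+\eta$. Define

$$\Delta'_{jv}:=P_{\eta B}(\Delta_{jv}),\qquad \Sigma:=\frac1J\sum_{j}\sum_{v\in G_j}\Delta'_{jv}\Delta_{jv}'^{\top}.$$

Then $\|\Delta_{jv}-\Delta'_{jv}\|\le6h$ and $\operatorname{tr}\Sigma\le\beta^2$, where

$$\beta:=\sqrt{2b}\,\eta\le C\epsilon^{1/4}\,\frac{r\log n}{\sqrt n}. \tag{11}$$

Apply Lemma 3.2 to orthonormal eigenvectors $\xi_1,\dots,\xi_d$ for the $d$ largest eigenvalues of $\Sigma$. Let $\bar y$ and $\bar m$ be the means of the $y_j$ and the $m_l$. The method plays $a:=(\bar y+\bar m)/2$ until the next repair ends.

*Depth.* Fix a unit vector $u$. Choose in each group the re-projected point that is extreme in direction $u$, and average. By (9) and the Cauchy–Schwarz inequality,

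$$H_Y(u)\ge\langle u,\bar y\rangle+8c_1\rho-6h-\sqrt{u^\top\Sigma u}. \tag{12}$$

All eigenvalues of $\Sigma$ after the first $d$ are at most $\beta^2/d$, so

$$\sqrt{u^\top\Sigma u}\le\beta\sum_{l=1}^d|\langle\xi_l,u\rangle|+\frac{\beta}{\sqrt d}.$$

Averaging over the chords gives

$$H_Y(u)\ge\langle u,\bar m\rangle+\frac{r}{12d^3}\sum_{l=1}^d|\langle\xi_l,u\rangle|. \tag{13}$$

Now $n^{1/8}\le d\le2n^{1/8}$ and $\log n\le Cn^{1/16}$. For small $\epsilon$, (8) and (11) therefore give $\beta\le r/(12d^3)$ and $6h+\beta/\sqrt d\le4c_1\rho$. Adding (12) and (13) yields $H_Y(u)\ge\langle u,a\rangle+2c_1\rho$. Thus $B(a,2c_1\rho)\subset Y$.

Whenever $a$ is played, $Y\subset X_k+3T_2hB$. By (10), $3T_2h\le c_1\rho$ for small $\epsilon$, and (3) completes the proof. ∎

Remark 3.1: If $q\le n$ and only feasibility is required, the method may be run with $h$ replaced by $c_0h_c$. Then $b=O(1)$ and $k_0=O(n\log n/q)$, independently of $D$.

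## IV. Sub-optimality Bounds

We now combine the interior point of Theorem 3.3 with a nearly optimal point. The latter comes from a strongly convex form of the accelerated iteration of Auslender and Teboulle [1]. With $\theta:=\kappa^{-1/2}$, let

$$\begin{aligned}y_k&=\frac{w_k+\theta z_k}{1+\theta},&\bar z_k&=(1-\theta)z_k+\theta y_k,\\ z_{k+1}&=P_{X_k}\big(\bar z_k-\tfrac\theta\sigma\nabla f_k(y_k)\big),\quad&w_{k+1}&=(1-\theta)w_k+\theta z_{k+1}.\end{aligned} \tag{14}$$

Our analysis compares all iterates with one minimiser, so no bound on the shift between minimisers is needed. Define

$$\Phi:=\sqrt\kappa\,Mh+\kappa\delta^2/\sigma.$$

Lemma 4.1 (Tracking): Let Assumptions 1 – 3 hold, and let $w_0=z_0\in DB$ lie within $h$ of $X_0$. Then, for all $N$,

$$\operatorname{dist}(w_N,X_N)\le\sqrt\kappa\,h,\qquad f_N(w_N)-f_N(x_N^\star)\le4MD(1-\theta/2)^N+C\Phi.$$

Proof: All iterates lie in $DB$, and $\operatorname{dist}(z_k,X_k)\le h$. By convexity, $\operatorname{dist}(w_{k+1},X_{k+1})\le h+(1-\theta)\operatorname{dist}(w_k,X_k)$, which proves the first claim. It follows that $\operatorname{dist}(\bar z_k,X_k)\le2h$. Comparing gradients at antipodal points of $DB$ also shows that $\sigma D\le M$.

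Fix $N$, write $f:=f_N$ and $u:=x_N^\star$, and set

$$E_k:=f(w_k)-f(u)+\tfrac\sigma2\|z_k-u\|^2.$$

Let $j:=N-k\ge1$. Since $w_{k+1}-y_k=\theta(z_{k+1}-\bar z_k)$ and $L\theta^2=\sigma$, smoothness and strong convexity give

$$\begin{aligned}f(w_{k+1})\le{}&(1-\theta)f(w_k)+\theta f(u)-\tfrac{\theta\sigma}2\|y_k-u\|^2\\&+\theta\langle\nabla f(y_k),z_{k+1}-u\rangle+\tfrac\sigma2\|z_{k+1}-\bar z_k\|^2.\end{aligned}$$

The vector $\nu:=\sigma(\bar z_k-z_{k+1})-\theta\nabla f_k(y_k)$ is normal to $X_k$ at $z_{k+1}$, and $\|\nu\|\le\theta M+2\sigma h$. As $\operatorname{dist}(u,X_k)\le jh$, we have $\langle\nu,u-z_{k+1}\rangle\le\|\nu\|jh$. Hence

$$\theta\langle\nabla f_k(y_k),z_{k+1}-u\rangle\le\tfrac\sigma2\big(\|\bar z_k-u\|^2-\|\bar z_k-z_{k+1}\|^2-\|z_{k+1}-u\|^2\big)+\|\nu\|jh.$$

Combine these inequalities with $\|\nabla f(y_k)-\nabla f_k(y_k)\|\le j\delta$ and $\|\bar z_k-u\|^2\le(1-\theta)\|z_k-u\|^2+\theta\|y_k-u\|^2$. This gives

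$$E_{k+1}\le(1-\theta)E_k+(\theta M+2\sigma h)jh+\theta j\delta\|z_{k+1}-u\|.$$

The last term is at most $\frac{\theta\sigma}4\|z_{k+1}-u\|^2+\theta j^2\delta^2/\sigma$. Moreover,

$$\tfrac\sigma2\|z_{k+1}-u\|^2\le E_{k+1}+M\operatorname{dist}(w_{k+1},X_N)\le E_{k+1}+Mh(j+1/\theta).$$

Therefore

$$(1-\tfrac\theta2)E_{k+1}\le(1-\theta)E_k+\tfrac12Mh+\tfrac32\theta Mjh+2\sigma jh^2+\theta j^2\delta^2/\sigma.$$

We have $E_0\le4MD$ and $0\le\frac{1-\theta}{1-\theta/2}\le1-\frac\theta2$. Also, $\sum_{j\ge1}(1-\theta/2)^{j-1}j^p\le C\theta^{-p-1}$ for $p=0,1,2$. Thus

$$E_N\le4MD(1-\theta/2)^N+C(\Phi+\sigma h^2/\theta^2).$$

If $h/\theta\le D$, then $\sigma h^2/\theta^2\le Mh/\theta\le\Phi$. Otherwise, the claim follows from $f(w_N)-f(u)\le2MD\le2\Phi$. ∎

Theorem 4.2 (Feasible tracking): There is an absolute constant $c_2\in(0,1]$ such that, if $h\le c_2h_c$, a deterministic method achieves the following under Assumptions 1 – 3. After a time independent of the sequence, $x_k\in X_k$ at every step. Furthermore,

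$$\limsup_{k\to\infty}\phi_k\le C\Big(\frac{MDh}\rho+\Phi\Big),\qquad \limsup_{k\to\infty}e_k\le C\Big(\frac{Dh}\rho+\sqrt{\frac\Phi\sigma}\Big). \tag{15}$$

Proof: At times $3i$, run the method of Theorem 3.3 with drift $3h$. At times $3i+1$, run (14), spending the first projection on initialisation. At time $3i+2$, project the latest iterate $w$ of (14) onto the current set, obtaining $\hat x$.

Let $i$ be large and $k\in\{3i+3,3i+4,3i+5\}$. Tripling $h$ reduces $\rho$ by a factor of at most $2$. For small $c_2$, Theorem 3.3, (3) and (8) provide a point $a$, known after time $3i$, with $B(a,s)\subset X_k$ for $s:=c_1\rho/4$. We use the familiar device of shrinking towards an interior point (see, e.g., [6]), and play

$$x_k:=(1-\tau)\hat x+\tau a,\qquad\tau:=\frac{3h}{3h+s}.$$

Put $p:=P_{X_k}(\hat x)$, so that $\|\hat x-p\|\le3h$. Then

$$x_k=(1-\tau)p+\tau\Big(a+\frac{s}{3h}(\hat x-p)\Big)\in X_k,\qquad\|x_k-p\|\le3h+2D\tau\le\frac{CDh}\rho.$$

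Append any one of the times $3i+2,\dots,3i+5$ to the times used so far by (14). Lemma 4.1 applies to the resulting sequence, with drifts $4h$ and $4\delta$. Appending $3i+2$ shows that $\|\hat x-w\|\le4\sqrt\kappa\,h$. Appending $k$ then shows that $f_k(p)-f_k(x_k^\star)\le C\Phi+o(1)$. Both bounds follow, since $f_k$ is $M$-Lipschitz on $DB$ and $\frac\sigma2\|p-x_k^\star\|^2\le f_k(p)-f_k(x_k^\star)$. ∎

## V. Lower Bounds

### A. An undetected constraint

Assume $D\ge8r$ and $h\le r$. Write points as $(z,y)\in\mathbb R\times\mathbb R^{n-1}$, and consider the cone

$$Q:=\{(z,y)\mid0\le z\le D/2,\ \|y\|\le8rz/D\}.$$

Fix $s\in[0,4r]$. For a unit vector $u\in\mathbb R^{n-1}$, define

$$Q_j(u):=\{(z,y)\in Q\mid\langle u,y\rangle\le2sz/D+(j-\tfrac12)h\}\quad(j\ge1),\qquad Q_0(u):=Q_1(u)-(0,hu).$$

All these sets lie in $DB$. For $j\ge1$, $Q_j(u)$ contains the ball of radius $r$ about $(D/2-r,-ru)$, and $Q_0(u)$ contains a translate of it. Consecutive sets are within Hausdorff distance $h$, because reducing a positive $u$-component of $y$ towards zero keeps a point in $Q$. Finally, $Q_T(u)=Q$ for $T:=\lceil4r/h\rceil+1\le6r/h$.

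Divide time into independent periods of $2T$ steps. With probability $\frac12$, a period is *quiet* and all its sets equal $Q$. Otherwise, $u$ is drawn uniformly from the unit sphere and the sets are

$$Q_T(u),\dots,Q_1(u),\ Q_0(u),\ Q_1(u),\dots,Q_{T-1}(u).$$

Every such sequence satisfies Assumptions 1 and 2. Call the $(T+1)$th step of a period its *critical step*. With an absolute constant $C_1$ fixed in the next proof, put

$$\alpha:=\frac{s\sqrt n}{32r},\qquad\gamma:=\frac{h\sqrt n}{64r},\qquad\Lambda:=C_1n\Gamma e^{-\alpha^2/2-\gamma^2/8}. \tag{16}$$

The use of Šidák's inequality below follows Gluskin [8].

Lemma 5.1: Consider a strong method and one period. Condition on the method's random seed and on all earlier periods. Let $(\hat z,\hat y)$ be the decision that the method would make at the critical step if the period were quiet, and suppose that $4s\hat z<hD$. If $\Lambda\le n/8$, the actual decision at that step is infeasible with probability at least $e^{-\Lambda}/8$. If $s=4r$, this probability is at least $1/4$, whatever the value of $\Lambda$.

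Proof: Consider the quiet run. Each answer received $j$ steps before the critical step, $1\le j\le T$, has the form $(z,(2z/D)\tilde y)$ with $\|\tilde y\|\le4r$. These answers do not depend on $u$. Let $\mathcal E$ be the event that

$$|\langle u,\tilde y\rangle|\le s+jh/2$$

for every such $j$ and answer.

On $\mathcal E$, each answer lies in the corresponding $Q_j(u)\subset Q$, so it is also the answer over $Q_j(u)$. By induction, the two runs agree, and the method plays $(\hat z,\hat y)$. Points of $Q_0(u)$ satisfy $\langle u,y\rangle\le2sz/D-h/2$. The decision is therefore infeasible if the period is not quiet and $\langle u,\hat y\rangle\ge0$. Since $\mathcal E$ is symmetric in $u$, a violation has probability at least $\Pr(\mathcal E)/4$. If $s=4r$, then $\mathcal E$ is certain.

In general, write $u=g/\|g\|$ with $g$ standard Gaussian in $\mathbb R^{n-1}$. The event $\mathcal E$ holds if $\|g\|\ge\sqrt n/8$ and every answer satisfies $|\langle g,\tilde y\rangle|\le4r(\alpha+j\gamma)$. By the Chernoff bound for the chi-squared law,

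$$\Pr(\|g\|<\sqrt n/8)\le\Pr(\|g\|\le\sqrt{n-1}/5)\le(\sqrt e/5)^{n-1}\le3^{1-n}.$$

Let $\psi(t):=-\log\Pr(|Z|\le t)$, where $Z$ is standard normal. This function is decreasing, integrable near zero, and at most $2e^{-t^2/2}$ for $t\ge1$. Hence $\int_t^\infty\psi\le Ce^{-t^2/2}$ for all $t\ge0$. Since $q/\gamma=64n\Gamma$, we can fix $C_1$ so that

$$q\sum_{j\ge1}\psi(\alpha+j\gamma)\le\frac{2q}\gamma\int_{\alpha+\gamma/2}^\infty\psi\le\Lambda.$$

Šidák's inequality now gives $\Pr(\mathcal E)\ge e^{-\Lambda}-3^{1-n}$. For $n\ge2$ and $\Lambda\le n/8$, this is at least $e^{-\Lambda}/2$. ∎

### B. The critical drift and the cost of feasibility

Theorem 5.2 (Impossibility): There is an absolute constant $C_2$ such that the following holds if $D\ge8r$ and $h\ge C_2h_c$. For every strong method, there is a fixed sequence satisfying Assumptions 1 and 2 on which, almost surely, $x_k\notin X_k$ infinitely often.

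Proof: Take $C_2:=\max\{128,8C_1\}$. First suppose that $h\le r$, and set $s=0$ and $\chi:=q/n$. Then $h_c<r$, so $h\sqrt n/r\ge C_2\sqrt{\log(1+\chi^2)}$. Substituting into (16), and using $\log(1+\chi^2)\ge\chi^2/(1+\chi^2)$, gives

$$\Lambda\le\frac{C_1n\chi}{C_2\sqrt{(1+\chi^2)\log(1+\chi^2)}}\le\frac n8.$$

By Lemma 5.1, each period contains a violation with conditional probability at least $e^{-n/8}/8$.

If $h>r$, use balls of radius $r$ instead. Centre them at the origin at even times, and at $\pm(\min\{h,2r\},0)$, with independent fair signs, at odd times. The two alternatives are disjoint, so each odd step is a violation with conditional probability at least $\frac12$.

In either case, infinitely many violations occur almost surely. The sequence is independent of the method's seed, so Fubini's theorem supplies a fixed sequence with the same property. ∎

Theorem 5.3 (Cost of feasibility): Let $D\ge8r$, $h\le r$ and $M\ge2\sigma D$. For every strong method, there is a fixed sequence satisfying Assumptions 1 – 3, with a time-invariant cost, on which the following holds almost surely. Either $x_k\notin X_k$ infinitely often, or

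$$\limsup_{k\to\infty}\phi_k\ge c\,\frac{MDh}\rho\quad\text{and}\quad\limsup_{k\to\infty}e_k\ge c\,\frac{Dh}\rho.$$

Proof: Use the cost $f(z,y):=\frac M2z+\frac\sigma2(z^2+\|y\|^2)$, whose minimiser over $Q$ is the origin. Choose

$$s:=\min\Big\{4r,\ 32r\sqrt{2\log(2+8C_1\Gamma)/n}\Big\}\le C\rho.$$

Then either $s=4r$ or $\Lambda\le n/8$. Condition as in Lemma 5.1. If $4s\hat z<hD$, a violation occurs with probability at least $e^{-n/8}/8$. Otherwise, the period is quiet with probability $\frac12$, in which case the critical step has $e_k\ge hD/(4s)$ and $\phi_k\ge MhD/(8s)$. Almost surely, one of these two outcomes occurs infinitely often. Fubini's theorem again gives a fixed sequence. ∎

Combining Theorems 4.2 and 5.3 gives the following.

Corollary 5.4 (Minimax sub-optimality): Let $D\ge8r$, $M\ge2\sigma D$ and $h\le c_2h_c$. Suppose that $\kappa\le D^2/\rho^2$ and $\kappa\delta^2/\sigma\le MDh/\rho$. Among methods that guarantee finite-time feasibility, the optimal worst-case value of $\limsup\phi_k$ is $\Theta(MDh/\rho)$.

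Remark 5.1: Projected gradient descent stays within distance $h$ of the feasible set in every dimension. Exact feasibility has no such dimension-free guarantee. Even with polynomially many exact solves per step, $h_c=O(r\sqrt{\log n/n})$. The obstruction is one of information: a method given an inscribed ball of radius $r$ in each past set could replace $\rho$ by $r$ in (15).

## VI. Frequency of Violations

Let $q=1$. Define the optimal violation frequency

$$\mathcal V:=\inf\ \sup\ \limsup_{N\to\infty}\frac1N\sum_{k<N}\Pr(x_k\notin X_k).$$

The infimum is over randomised methods that use projections, and the supremum is over fixed sequences satisfying Assumptions 1 and 2.

Theorem 6.1 (Violation frequency): Let $D\ge8r$, $C_2h_c\le h\le r$ and $R:=16D^2/r^2$. Then

$$c\,\frac hr\exp\Big(-\frac{Cr}{h\sqrt n}\Big)\le\mathcal V\le\min\Big\{\frac{2Rh}r,\ \exp\Big(CR-\frac{cr}{h\sqrt n}\Big)\Big\}.$$

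Proof: In the proof of Theorem 5.2, periods have length at most $12r/h$, and $\Lambda\le C_1r/(h\sqrt n)$. The lower bound follows from Lemma 5.1 and the reverse Fatou lemma, applied to the random sequence.

For the upper bounds we use the perceptron argument [15]. During an epoch of at most $1+r/(2h)$ steps, all sets contain a common ball $B(o,r/2)$, by (3). Start the epoch at $y=0$, and project points $y+v$ with $\|v\|\le r/4$. If such a point moves, the unit normal $\nu$ supplied by the projection satisfies $\langle\nu,y-o\rangle>r/4$. The update $y\leftarrow y-\frac r4\nu$ then reduces $\|y-o\|^2$ by at least $r^2/16$. Each epoch therefore has at most $R$ updates. Playing $y$, with $v=0$ and epochs of $1+\lfloor r/(2h)\rfloor$ steps, proves the first upper bound.

For the second, put $s:=r/(16\sqrt n)$ and $N:=\lfloor s/(12h)\rfloor$. The bound is trivial unless $N\ge4R$. An epoch starting at time $k$ consists of $N$ trials of two steps each. A trial draws $v$ uniformly from the sphere of radius $r/4$ and projects $y\pm v$. It *passes* if neither point moves. Otherwise, it makes one update. The mean $a$ of the centres of the passed trials is played throughout the next epoch.

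Let $Y:=X_k+2NhB$, which contains every passed centre. Call a trial *shallow* if $B(y,s)\not\subset Y$. In that case, $H_Y(u)<\langle u,y\rangle+s$ for some unit $u$, and passing requires $|\langle u,v\rangle|<s$. A coordinate of a uniform unit vector lies in $[-t,t]$ with probability at most $t\sqrt n$. Hence a shallow trial passes with conditional probability at most $\frac14$.

Let $A$ and $A'\le R$ count the shallow trials that pass and fail, respectively. Then $2^A(2/3)^{A'}$ is a supermartingale, so

$$\Pr(A\ge N/4)\le(3/2)^R\,2^{-N/4}.$$

Outside this event, at least half the passed trials are not shallow, so $B(a,s/2)\subset Y$. Every set $X$ of the next epoch satisfies $Y\subset X+6NhB$, and $6Nh\le s/2$. By (3), $a$ is feasible throughout that epoch. ∎

Remark 6.1: For fixed $D/r\ge8$ and large $n$, there are three regimes. If $r/\sqrt n\le h\le r$, then $\mathcal V=\Theta(h/r)$. If $C_2h_c\le h\le r/(\sqrt n\log n)$, then $\log(1/\mathcal V)=\Theta(r/(h\sqrt n))$. If $h\le c_0h_c$, then $\mathcal V=0$.

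Remark 6.2: If $D=O(r\sqrt n)$, then $R=O(n)$. Replacing the centroid cuts of Lemma 3.1 by perceptron updates, with $b=1$, completes a placement in $O(n)$ projections. By Lemma A.1, the mean of its centres lies at depth $cr/\sqrt n$ in the envelope, so no repair is needed. A drift of order $r/n^{3/2}$ is then tolerated with $O(n)$ arithmetic operations per step besides the projection.

## VII. Conclusion

Finite-time feasibility under moving convex constraints is governed by the critical drift $h_c$, which is of order $r/n^{3/2}$ for one projection per step. Below it, the overlap and minimiser assumptions of [17] can be dropped, at a cost in sub-optimality that is optimal in the range of Corollary 5.4. Above it, no method with optimisation access to the sets can guarantee feasibility. Two questions remain open. The method for very elongated sets uses exact centroids, and we have not given an efficient implementation. We also have no matching lower bound when the tracking term $\Phi$ dominates (15).

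## References

[1] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16(3):697–725, 2006.

[2] I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete & Computational Geometry*, 2:319–326, 1987.

[3] U. Betke and M. Henk. Approximating the volume of convex bodies. *Discrete & Computational Geometry*, 10:15–21, 1993.

[4] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48:63–105, 2001.

[5] T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139:53–94, 1977.

[6] A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *ACM-SIAM Symposium on Discrete Algorithms*, 2005.

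[7] R. M. Freund and J. B. Orlin. On the complexity of four polyhedral set containment problems. *Mathematical Programming*, 33:139–145, 1985.

[8] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64:85–96, 1989.

[9] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[10] B. Hamoud, I. Usmanova, and K. Y. Levy. Safety in the face of adversity: achieving zero constraint violation in online learning with slowly changing constraints. *arXiv:2505.00398*, 2025.

[11] T. Kamijima, N. Marumo, and A. Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. *arXiv:2610.11425*, 2026.

[12] P. Kolev, G. Martius, and M. Muehlebach. Online learning under adversarial nonlinear constraints. *arXiv:2306.03655*, 2023.

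[13] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6:286–290, 1965.

[14] L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. *arXiv:2003.02400*, 2020.

[15] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[16] A. Y. Popkov. Gradient methods for nonstationary unconstrained optimization problems. *Automation and Remote Control*, 66(6):883–891, 2005.

[17] D. D. Selvaratnam, I. Shames, J. H. Manton, and M. Zamani. Numerical optimisation of time-varying strongly convex functions subject to time-varying constraints. In *IEEE Conference on Decision and Control*, 2018.

[18] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

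[19] A. Simonetto. Time-varying convex optimization via time-varying averaged operators. *arXiv:1704.07338*, 2017.

[20] I. Subotić, A. Hauswirth, and F. Dörfler. Quantitative sensitivity bounds for nonlinear programming and time-varying optimization. *arXiv:2006.10693*, 2020.

## Appendix

### A. Technical Lemmata

We use two classical inequalities.

- *Grünbaum* [9]: a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.
- *Šidák* [18]: if $g$ is a centred Gaussian vector, then $\Pr(\forall i,\ |\langle g,v_i\rangle|\le t_i)\ge\prod_i\Pr(|\langle g,v_i\rangle|\le t_i)$ for any finite family of vectors $v_i$ and numbers $t_i\ge0$.

The first lemma is an instance of the concentration and net argument of [5].

Lemma A.1: Let $b\in[1,e^n]$ be an integer and let $J=200n$. There are sets $G_1,\dots,G_J\subset B$, with at most $2b$ elements each, such that for all unit $u$,

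$$\frac1J\sum_{j=1}^J\max_{v\in G_j}\langle u,v\rangle\ge c\sqrt{\frac{\log2b}n}.$$

Proof: Draw independent standard Gaussian vectors $g_{ji}\in\mathbb R^n$, and define the seminorm

$$F(u):=\frac1J\sum_{j=1}^J\max_{i\le b}|\langle u,g_{ji}\rangle|.$$

For unit $u$, its mean $\mu$ is the expected maximum of the absolute values of $b$ independent standard normals. Thus $\mu\ge\sqrt{2/\pi}$ and $\mu\ge c\sqrt{\log2b}$. As a function of the Gaussian entries, $F(u)$ is $J^{-1/2}$-Lipschitz. Gaussian concentration gives

$$\Pr(|F(u)-\mu|>\mu/4)\le2e^{-J\mu^2/32}\le2e^{-3.9n},\qquad \Pr(\|g_{ji}\|>5\sqrt n)\le e^{-8n}.$$

Take a $\frac14$-net of the unit sphere with at most $9^n$ points. By a union bound, there is a draw for which $|F-\mu|\le\mu/4$ on the net and all $\|g_{ji}\|\le5\sqrt n$. The triangle inequality then gives $F\le5\mu/3$ on the sphere, and hence $F\ge3\mu/4-5\mu/12=\mu/3$ there. Take $G_j:=\{\pm g_{ji}/(5\sqrt n)\mid i\le b\}$. ∎

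Lemma A.2: Let $\zeta$ be the value of an affine function at a uniform random point of a convex body. If $\mu:=\mathbb E\zeta>1$, then $\Pr(|\zeta|\le1)\le2/(\mu-1)$.

Proof: The claim is trivial if $\zeta$ is constant. Otherwise $\zeta$ has no atoms, and $\ell(t):=\log\Pr(\zeta\ge t)\le0$ is concave by the Brunn–Minkowski inequality. Grünbaum's inequality gives $\ell(\mu)\ge-1$. Therefore

$$\Pr(|\zeta|\le1)=e^{\ell(-1)}-e^{\ell(1)}\le\ell(-1)-\ell(1)\le\frac{2\,(\ell(1)-\ell(\mu))}{\mu-1}\le\frac2{\mu-1}.\qquad∎$$
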